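# Recovering Any Number of Options from Unsegmented Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical imitation learning seeks to recover a demonstrator's skills, or options, from trajectories in which neither the active option nor its termination is recorded. Existing guarantees are local, or rest on rank conditions that fail once options outnumber the outcomes of a single step. We remove both restrictions for environments in which actions can slip. First, we prove that distinct options are identifiable, together with their number, their termination functions and the high-level policy. Second, we show that a spectral estimator recovers these parameters in time polynomial in the number of options, with only two actions and without initialisation, when the option policies carry a constant amount of independent randomness. Terminations may be frequent and may depend on both the option and the state. Without the randomness, recovery can require exponentially many samples. The main technical result is a least singular value bound for random Khatri–Rao products interleaved with diagonal-plus-rank-one matrices.

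## 1 Introduction

Demonstrated behaviour is often composed of reusable skills. The options framework (Sutton et al., 1999) describes each skill by a policy and a termination function, with a high-level policy choosing the next skill. Demonstrations rarely mark the changes of skill, so the active option is treated as a latent variable and fitted by expectation-maximisation (EM) or its gradient variants (Daniel et al., 2016; Fox et al., 2017).

Interpreting the fitted options requires that the demonstrations determine them and that an algorithm can find them. Both questions are hardest for a large library of $K$ skills over few actions. One action then says little about the active option, while a long window contains many hidden switches. To our knowledge, neither question has been settled in this regime.

We answer both for environments with action noise.

- We show that distinct options are identifiable for every $K$, with no rank, anchor or genericity condition.
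- We show that worst-case recovery needs $2^{\Omega(K)}$ samples.
- For randomly perturbed policies, we recover all parameters in polynomial time from episodes of logarithmic length.

**Related work.** The closest result is due to Zhang and Paschalidis (2021), who prove that EM for option models converges locally under regularity conditions. Global spectral methods (Chang, 1996; Mossel and Roch, 2006) need linearly independent output distributions. Hu and Shum (2012) allow hidden transitions to depend on an observed state, under one-step rank conditions. Without that dependence, Alexandrovich et al. (2016) identify hidden Markov models (HMMs) from distinct outputs and invertible transitions. Balsells-Rodas et al. (2026) identify state-dependent switching between Gaussian regimes under stickiness and likelihood-margin conditions. We use their device of stacking histories with a common endpoint into a linear system, and prove its invertibility by different arguments.

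For HMMs with more states than outputs, Huang et al. (2016) treat generic models given exact moments. Sharan et al. (2017) obtain polynomial sample bounds for random outputs and sparse transitions without short cycles, and show that dense transitions can preclude such bounds. Bhaskara et al. (2019), extending the Khatri–Rao analysis of Bhaskara et al. (2014), need sparse transitions and output dimension $K^{\Omega(1)}$. Option switching is dense, has self-loops and changes with the state. Table 1 collects the differences.

**Table 1.** Guarantees for models with hidden switching.

| Work | Switching | Outputs | Identifiability | Global polynomial-time learning |
|---|---|---|---|---|
| Hu and Shum | State-dependent | One-step rank $K$ | ✓ | ✗ |
| Alexandrovich et al. | Fixed | Distinct | ✓ | ✗ |
| Sharan et al. | Fixed, sparse | Random, sparse | ✓ | ✓ |
| Bhaskara et al. (2019) | Fixed, sparse | Perturbed, dimension $K^{\Omega(1)}$ | ✓ | ✓ |
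| Zhang and Paschalidis | Options | Parametric | ✗ | ✗ |
| Balsells-Rodas et al. | State-dependent, sticky | Gaussian | ✓ | ✗ |
| **This paper** | Options | Two or more actions | ✓ (distinct) | ✓ (perturbed) |

## 2 Option Models

The environment has finite state and action sets $\mathcal S,\mathcal A$, an initial law $\nu$ and a kernel $P(s'\mid s,a)$, all known to the learner. An *option model* consists of $K\ge2$ policies $\pi_k(a\mid s)$, termination probabilities $\beta_k(s)$ and a high-level policy $\mu_k(s)$.

An episode starts at $s_1\sim\nu$ with an option drawn from $\mu(s_1)$. The active option $k$ chooses each action. On arrival at a state $s$, it terminates with probability $\beta_k(s)$, in which case a new option is drawn from $\mu(s)$. Only states and actions are recorded. Write

$$Q_s=\operatorname{diag}(\mathbf 1-\beta(s))+\beta(s)\mu(s)^\top,\qquad D_{sa}=\operatorname{diag}\big(\pi_1(a\mid s),\dots,\pi_K(a\mid s)\big).$$

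We call any matrix of the first form an *option matrix*. The probability of $(s_{1:\ell},a_{1:\ell})$ is $\nu(s_1)\prod_{t<\ell}P(s_{t+1}\mid s_t,a_t)$ times the weight

$$\mu(s_1)^\top D_{s_1a_1}Q_{s_2}D_{s_2a_2}\cdots Q_{s_\ell}D_{s_\ell a_\ell}\mathbf 1. \tag{1}$$

The *slip graph* has an edge $s\to s'$ when $P(s'\mid s,a)>0$ for every $a$. The *$\lambda$-slip graph* keeps the edges for which all these probabilities are at least $\lambda$. Along a slip path, the law of the episodes determines (1) for every action sequence.

**Recovery desiderata.** We aim to recover every part of the hierarchy.

> **Definition 2.1 (Identifiability).** A model with $K$ options is identifiable if every option model with at most $K$ options and the same episode laws equals it after one permutation of the option labels.

> **Definition 2.2 ($\varepsilon$-recovery).** An estimate $\varepsilon$-recovers a model if, after one permutation of the labels, every entry of $\pi,\beta,\mu$ has error at most $\varepsilon$.

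## 3 Identifiability Theory for Option Models

We proceed in two stages.

1. **Exact identifiability.** Section 3.1 shows that the episode laws determine the model.
2. **Stable identifiability.** Section 3.2 shows that logarithmically short histories and futures resolve all $K$ options with polynomial conditioning.

### 3.1 Identifiability up to Permutations

Call two states *linked* if they have a common successor in the slip graph, and partition $\mathcal S$ into *classes* by transitive closure. Fu et al. (2018) use a similar relation for reward identification.

> **(A1) Slippery environment.** The slip graph is strongly connected and $\nu(s)>0$ for all $s$.
>
> **(A2) Non-degenerate switching.** $\beta_k(s)<1$ and $\mu_k(s)>0$ for all $k,s$.
>
> **(A3) Distinct options.** In each class, any two options have different action distributions at some state.

> **Theorem 3.1.** Under (A1)–(A3), the option model is identifiable.

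*Proof sketch* (see Appendix A.2). The histories ending at a state span a space that is invariant under all diagonal matrices, and so do the futures leaving it. Both spaces are therefore $\mathbb R^K$. Two equivalent models then differ by a change of basis at each state, which must be a permutation. The diagonal of an option matrix is its unique maximum-product matching, so these permutations agree.

**Understanding (A1) and (A3).** A symmetric, connected, non-bipartite slip graph has a single class. The four-rooms domain of Sutton et al. (1999) is an example. There, (A3) only asks that no two policies be identical, and deterministic policies are allowed. Slip cannot simply be omitted: Appendix A.3 gives a deterministic environment in which distinct options are not identifiable.

Identifiability alone does not make recovery feasible.

> **Proposition 3.2.** In any environment with two actions, there are two models with $\pi_k(1\mid s)=k/(K+1)$, $\beta\equiv1/2$ and $\mu\ge1/(2K)$ with the following property. For $\varepsilon<1/(2K+2)$, an estimator that $\varepsilon$-recovers each with probability $2/3$ must observe at least $2^{K-2}/3$ steps.

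### 3.2 Polynomial Conditioning from Short Paths

Fix one action, labelled $1$, and write $x_k(s)=\pi_k(1\mid s)$ and $X_s=D_{s1}$.

> **(A4) Margins.** $\nu(s)\ge\alpha$, $\mu_k(s)\ge\alpha$ and $\beta_k(s)\le1-\gamma$ for all $k,s$.
>
> **(A5) Diffuse policies.** After the environment, $\beta$ and $\mu$ are fixed, the numbers $x_k(s)\in[0,1]$ are drawn independently from densities bounded by $1/\rho$. The other action probabilities are arbitrary.

For a failure probability $\delta$, set

$$N=\max\Big\{N_0,\frac{K|\mathcal S||\mathcal A|}{\alpha\delta}\Big\},\qquad L=\lceil10^4\rho^{-2}\log N\rceil.$$

Let $r=2^{d+1}$ be the least power of two with $r\ge8L$, and put $T=d+L+r+1=O(\rho^{-2}\log N)$. The constant $N_0=N_0(\rho,\gamma)$ is chosen so that

$$(9/(\gamma\rho))^d\le N\quad\text{whenever } N\ge N_0. \tag{2}$$

This is possible because $d=O(\log(\rho^{-2}\log N))$. Throughout, $O(\cdot)$ hides absolute constants and $\sigma_j$ denotes the $j$th largest singular value.

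> **Theorem 3.3.** Let $X_1,\dots,X_T$ be $K\times K$ diagonal matrices whose diagonal entries are independent, lie in $[0,1]$ and have densities at most $1/\rho$. Fix $u$ and $Q_1,\dots,Q_{T-1}$ such that either
>
> (i) $u=\mathbf 1$ and each $Q_t$ is an option matrix with $\beta\le1-\gamma$; or
>
> (ii) $u\ge\alpha$ is a probability vector and each $Q_t^\top$ is such a matrix.
>
> Let $W$ have the columns $X_T^{e_T}Q_{T-1}\cdots X_2^{e_2}Q_1X_1^{e_1}u$ for $e\in\{0,1\}^T$. With probability at least $1-N^{-2}$,
> $$\sigma_K(W)\ge(\gamma/2)^{O(T)}.$$

*Proof sketch* (see Appendix B). Call a linear combination of columns a *test*.

**I.** On any $r$ rows, each $X_t$ doubles the rank and each $Q_t$ removes at most one dimension. After $O(\log r)$ steps, these rows have $r/4$ singular values of size $N^{-O(1)}$.

**II.** The next $L$ steps damp almost all other rows. We spend one dimension per step to cancel the rank-one part of $Q_t$ exactly. Since $r\ge8L$, a test concentrated on the chosen rows survives.

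**III.** These events hold for all sets of $r$ rows simultaneously. This forces all but $r-1$ singular values to be large.

**IV.** The last $r$ steps supply independent random columns that cover the remaining directions.

**Understanding (A4) and (A5).** (A5) includes uniformly random policies, and arbitrary policies perturbed uniformly within intervals of width $\rho$. No relation between $\rho$ and $\gamma$ is required. Options may therefore terminate long before their actions reveal which one is running.

## 4 A Spectral Estimator for Option Models

> **(A6) Long paths.** The $\lambda$-slip graph is strongly connected. Every state begins a simple path with $T$ edges in this graph, and ends one.

Sufficiently large slippery grid worlds satisfy (A6) with constant $\lambda$. For each state $s$, fix two simple paths in the $\lambda$-slip graph and define two matrices indexed by $e\in\{0,1\}^T$.

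- For the incoming path $(s_1,\dots,s_T,s)$, let $R_s$ have rows $\mu(s_1)^\top X_{s_1}^{e_1}Q_{s_2}\cdots X_{s_T}^{e_T}Q_s$.
- For the outgoing path $(s=s_1,\dots,s_T)$, let $V_s$ have columns $X_{s_1}^{e_1}Q_{s_2}\cdots Q_{s_T}X_{s_T}^{e_T}\mathbf 1$.

For each edge $s\to s'$, the entries of

$$h_s=\mu(s)^\top V_s,\qquad H_s=R_sV_s,\qquad H_{sas'}=R_sD_{sa}Q_{s'}V_{s'}$$

are sums of weights (1), so they can be estimated from episodes. Put $M_{ss'}=\sum_aH_{sas'}$. The estimator applies the following steps to the empirical matrices, truncating every pseudoinverse at rank $K$. The first step is the classical diagonalisation argument (Chang, 1996).

1. For each $s$, choose an edge $s\to s'$ and form $J_a=H_{sas'}M_{ss'}^+$. Let $\Pi_1,\dots,\Pi_K$ be the spectral projectors of $J_1$ for its $K$ eigenvalues of largest modulus. Set $\pi_k(a\mid s)=\operatorname{tr}(\Pi_kJ_a)$.
2. Obtain column $k$ of $R_s$ by applying $\Pi_k$ to the column $e=0$ of $H_s$. Set $V_s=R_s^+H_s$ and $\mu(s)^\top=h_sV_s^+$.
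3. For each edge, set $Q_{s'}=R_s^+M_{ss'}V_{s'}^+$ and clip negative entries. Align the labels at $s$ and $s'$ by a maximum-product matching of this matrix.
4. Set $\beta_k(s)=Q_s(k,j)/\mu_j(s)$ for any $j\ne k$.

> **Theorem 4.1.** Assume (A4)–(A6) and let $\varepsilon\in(0,1)$. Given $K$ and
> $$n=N^{O(\rho^{-2}\log(2/(\lambda\gamma)))}\,\varepsilon^{-2}$$
> independent episodes of length $2T+1$, the estimator runs in time $\operatorname{poly}(n)$ and $\varepsilon$-recovers the model with probability at least $1-\delta$ over the policies and the episodes.

The proof is in Appendix C. For fixed $\rho,\gamma,\lambda$, the cost is polynomial in $K$, $|\mathcal S|$, $|\mathcal A|$, $1/\alpha$, $1/\delta$ and $1/\varepsilon$.

**Episode length.** With two actions and at most $b$ successors per state, episodes of length $\ell$ have at most $|\mathcal S|(2b)^\ell$ outcomes. Their probabilities are polynomials in the $K|\mathcal S|$ policy parameters. If $(2b)^\ell<K$, the constant rank theorem places almost every parameter in a continuum with the same law. Length $\Omega(\log K)$ is therefore necessary for bounded $b$. Theorem 4.1 attains this order when $\rho$ is fixed and $N=\operatorname{poly}(K)$.

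## 5 Conclusions

In slippery environments, unsegmented demonstrations determine any number of distinct options. For diffuse policies, they also allow global recovery in polynomial time. The relevant structure is that a terminated option is forgotten. Switching then perturbs a diagonal matrix by rank one, which costs one dimension per step while the number of available tests doubles.

**Limitations.** The results concern finite environments with known dynamics and full-support initial laws. (A2) excludes certain termination and restricted initiation sets. The exponent in Theorem 4.1 grows as $\rho^{-2}$, so the bound is not polynomial for vanishing perturbations. The constants are large, and we make no claim about practical performance.

## Appendix A: Proofs and Discussion on Identifiability

Unmarked norms are Euclidean or spectral.

### A.1 Option matrices

> **Lemma A.1.** Let $Q=C+\beta\mu^\top$ be an option matrix, where $C=\operatorname{diag}(\mathbf 1-\beta)$.
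>
> (i) The identity maximises $\prod_kQ(k,\omega(k))$ over permutations $\omega$.
>
> (ii) If $\beta\le1-\gamma$ with $\gamma>0$, the identity is the unique maximiser for every nonnegative $\hat Q$ within $\eta<\gamma^2/16$ of $Q$ entrywise.
>
> (iii) A product of $j$ option matrices with $\beta\le1-\gamma$ has $\sigma_K\ge(\gamma/2)^j/\sqrt K$.

*Proof.* (i) The indices moved by $\omega$ are permuted among themselves. They contribute $\prod\beta_k\mu_{\omega(k)}=\prod\beta_k\mu_k\le\prod Q(k,k)$.

(ii) Off the diagonal, $\hat Q(k,l)\le(\beta_k+\sqrt\eta)(\mu_l+\sqrt\eta)$. The moved indices thus contribute at most $\prod(\beta_k\mu_k+3\sqrt\eta)$. Moreover, $\hat Q(k,k)\ge\beta_k\mu_k+\gamma-\eta>\beta_k\mu_k+3\sqrt\eta$ for every $k$.

(iii) The Sherman–Morrison formula gives $Q^{-1}=C^{-1}-C^{-1}\beta\tilde\mu^\top$, where $\tilde\mu$ is the probability vector proportional to $C^{-1}\mu$. Hence $\|Q^{-1}\|_{\infty\to\infty}\le2/\gamma$. Multiply these bounds and use $\|\cdot\|\le\sqrt K\|\cdot\|_{\infty\to\infty}$. ∎

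### A.2 Proof of Theorem 3.1

**Step I: histories and futures span $\mathbb R^K$.** Split (1), along a slip path, just before a factor $D_{sa}$. This gives a row vector for a history ending at $s$ and a column vector for a future starting at $s$. Let $\mathcal R_s$ and $\mathcal V_s$ be the spans of all such vectors. Then $\mu(s)^\top\in\mathcal R_s$ and $\mathbf 1=\sum_aD_{sa}\mathbf 1\in\mathcal V_s$. For each edge $s\to s'$ and each action $a$,

$$\mathcal R_sD_{sa}Q_{s'}\subseteq\mathcal R_{s'},\qquad D_{sa}Q_{s'}\mathcal V_{s'}\subseteq\mathcal V_s. \tag{3}$$

Summing over $a$ gives the same inclusions without $D_{sa}$. Every $Q_{s'}$ is invertible and every edge lies on a cycle. Comparing dimensions around the cycle gives

$$\mathcal R_sQ_{s'}=\mathcal R_{s'},\qquad Q_{s'}\mathcal V_{s'}=\mathcal V_s.$$

Thus both spaces are constant on each class. By (3), they are invariant under every $D_{sa}$ with $s$ in that class. By (A3), these matrices separate the coordinates, so they generate the algebra of all diagonal matrices. Each space contains a vector with no zero entry and hence equals $\mathbb R^K$.

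**Step II: equivalent models differ by permutations.** Mark by primes an equivalent model with $K'\le K$ options. We use the standard uniqueness argument for minimal realisations (Carlyle and Paz, 1971). Stack $K$ histories ending at $s$, and $K$ futures starting there, into invertible matrices $R$ and $V$. Equality of the weights gives $R'V'=RV$, so $K'=K$.

Set $G_s=R^{-1}R'=VV'^{-1}$. Pairing with these bases shows that every history vector satisfies $h'=hG_s$ and every future vector satisfies $G_sv'=v$. In particular, $G_s\mathbf 1=\mathbf 1$. Extending the histories by one step yields

$$G_sD'_{sa}Q'_{s'}=D_{sa}Q_{s'}G_{s'}.$$

Summing over $a$ gives $G_sQ'_{s'}=Q_{s'}G_{s'}$. It follows that $Q'_{s'}$ is invertible, that $G_s$ is constant on each class, and that $G_sD'_{sa}=D_{sa}G_s$. Each column of $G_s$ is therefore a common eigenvector of the matrices $D_{sa}$ of its class. By (A3), it is a multiple of a coordinate vector. Since $G_s$ is invertible and fixes $\mathbf 1$, it is a permutation matrix.

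**Step III: the permutations agree.** By Lemma A.1(i), the diagonal of $Q'_{s'}=G_s^\top Q_{s'}G_{s'}$ is a maximum-product matching of $Q_{s'}$. By Lemma A.1(ii), it is the diagonal of $Q_{s'}$, so $G_s=G_{s'}$. Connectivity gives a single permutation. After relabelling, $D'=D$, $Q'=Q$ and $\mu'=\mu$. Finally, $\beta_k(s)=Q_s(k,j)/\mu_j(s)$ for $j\ne k$, so $\beta'=\beta$. ∎

### A.3 Unidentifiability without slip

Let $\mathcal S=\mathcal A=\{0,1\}$ and $s_{t+1}=a_t$. Take two distinct, state-independent policies with full support, and let all entries of $\beta,\mu$ lie in $(0,1)$. With $M_a=D_aQ_a$, the weight (1) is $\mu(s_1)^\top M_{a_1}\cdots M_{a_\ell}\mathbf 1$.

For $G$ near $I$ with $G\mathbf 1=\mathbf 1$, define

$$M'_a=G^{-1}M_aG,\quad D'_a=\operatorname{diag}(M'_a\mathbf 1),\quad Q'_a=(D'_a)^{-1}M'_a,\quad \mu'(s)^\top=\mu(s)^\top G.$$

Set $\beta'_k(s)=Q'_s(k,j)/\mu'_j(s)$ for $j\ne k$. By continuity this is a valid option model, and it has the same weights. Its policy vectors $G^{-1}D_a\mathbf 1$ vary with $G$, because $D_a\mathbf 1$ is not constant.

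### A.4 Proof of Proposition 3.2

We match moments, as in lower bounds for mixtures of coins (Rabani et al., 2014). Put $x_k=k/(K+1)$ and choose $c\ne0$ with $\sum_kc_kx_k^j=0$ for $0\le j\le K-2$. Scale $c$ so that its positive and negative parts $c^\pm$ are probability vectors. Use $\mu^\pm=\frac12(\mathbf 1/K+c^\pm)$ at every state.

Terminations are independent fair coin flips in both models. Given their times, the weight factorises over segments, and the factors agree for segments of length at most $K-2$. Among $n$ steps, a longer segment occurs with probability at most $n2^{2-K}$. This bounds the total variation distance between the two data laws.

No estimate $\varepsilon$-recovers both models, since the policies fix the labelling and $\|\mu^+-\mu^-\|_\infty\ge1/K$. Success with probability $2/3$ in each model therefore requires $n2^{2-K}\ge1/3$. ∎

## Appendix B: Proof of Theorem 3.3

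**Notation.** Write $X_t=\operatorname{diag}(x_{t,1},\dots,x_{t,K})$ and $Q_t=C_t+b_tm_t^\top$. Here $C_t$ is diagonal with entries in $[\gamma,1]$, and $b_t,m_t\ge0$. Define

$$Y_1=u,\qquad W_t=[\,Y_t,\ X_tY_t\,],\qquad Y_{t+1}=Q_tW_t.$$

Then $W=W_T$, the matrix $Y_t$ depends only on $X_1,\dots,X_{t-1}$, and all entries of $Y_t$ and $W_t$ lie in $[0,1]$. Let $M[B]$ denote the rows of $M$ indexed by $B$. Let $\operatorname{vol}_j(M)$ be the largest absolute value of a $j\times j$ minor of $M$.

Condition (2) implies $N\ge\max\{4r,\,2/\gamma^2,\,2/\rho^2\}$. If $x$ has density at most $1/\rho$, comparison with the uniform law centred at $z$ gives

$$\mathbb E|x-z|^{-1/2}\le3/\sqrt\rho,\qquad \mathbb E(x-z)^2\ge\rho^2/12\qquad\text{for all }z\in\mathbb R. \tag{4}$$

> **Lemma B.1.** Condition on $X_1,\dots,X_{t-1}$. Let $B_1,B_2$ be disjoint, with $w_i=\operatorname{vol}_j(Y_t[B_i])>0$. There is a function $\Delta$ of $(x_{t,k})_{k\in B_1\cup B_2}$ such that
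> $$\operatorname{vol}_{2j-1}(Y_{t+1}[B_1\cup B_2])\ge\Delta,\qquad \mathbb E\,\Delta^{-1/2}\le(9/(\gamma\rho))^j(w_1w_2)^{-1/2}.$$

*Proof.* Let rows $I_i\subseteq B_i$ and columns $J_i$ attain $w_i$. Consider the submatrix of $W_t$ with rows $I_1\cup I_2$, columns $J_1$ from $Y_t$, and columns $J_2$ from $X_tY_t$. Its determinant $p$ is multilinear and homogeneous of degree $j$ in the $x_{t,k}$. By Laplace expansion, the coefficient of $\prod_{k\in I_2}x_{t,k}$ is $\pm w_1w_2$.

Fix the variables in $I_1$. If $p=xp_1+p_0$ for a variable $x$ in $I_2$, then (4) gives $\mathbb E_x|p|^{-1/2}\le(3/\sqrt\rho)|p_1|^{-1/2}$. Iterating over $I_2$,

$$\mathbb E|p|^{-1/2}\le(3/\sqrt\rho)^j(w_1w_2)^{-1/2}.$$

Next, $C_tW_t=Y_{t+1}-Z$, where $Z$ has rank at most one and entries in $[0,1]$. On the chosen $2j\times2j$ submatrix,

$$\det(Y_{t+1}-Z)=\det Y_{t+1}-\sum_{k,l}Z_{kl}\operatorname{cof}_{kl}(Y_{t+1}).$$

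Expanding the first term along a row gives $\gamma^{2j}|p|\le8j^2\operatorname{vol}_{2j-1}(Y_{t+1}[B_1\cup B_2])$. Take $\Delta=\gamma^{2j}|p|/(8j^2)$ and use $\sqrt8\,j\le3^j$. ∎

Put $t_0=d+2$ and $t_1=t_0+L$, so that $T=t_1+r-1$. In Steps I–III assume $K\ge r$. Otherwise their conclusion (6) is trivial.

**Step I: large rank on a fixed set of rows.** Fix $B\subseteq\{1,\dots,K\}$ with $|B|=r$. Take nested partitions of $B$ into blocks of size $2^{i+1}$, for $0\le i\le d$, and define

$$\Psi_i=\prod_{\text{blocks }B'\text{ of size }2^{i+1}}\operatorname{vol}_{2^i+1}(Y_{i+2}[B']).$$

For $i=0$, we have $Y_2=[Q_1u,\ Q_1\operatorname{diag}(u)x_1]$, where $x_1$ is the diagonal of $X_1$. The $r/2$ signed minors form the vector $ZQ_1\operatorname{diag}(u)x_1$, where the rows of the fixed matrix $Z$ have disjoint supports and norms at least $\alpha\gamma$. By Lemma A.1(iii), the least singular value of $ZQ_1\operatorname{diag}(u)$ is at least $\alpha^2\gamma^2/(2\sqrt K)\ge N^{-3}$.

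By the Cauchy–Binet formula, this matrix has a maximal minor of absolute value at least $(N^3\sqrt K)^{-r/2}$. Condition on the coordinates of $x_1$ outside that minor. The vector of signed minors then has density at most $(N^3\sqrt K/\rho)^{r/2}\le N^{2r}$, and it lies in $[-1,1]^{r/2}$. Hence

$$\mathbb E\Psi_0^{-1/2}\le N^{2r}4^{r/2}\le N^{3r}.$$

Now apply Lemma B.1 with $t=i+2$ and $j=2^i+1$ to every pair of sibling blocks. The resulting variables $\Delta$ are conditionally independent, and the values of $j$ sum to at most $r/2$. Thus

$$\mathbb E\Psi_{i+1}^{-1/2}\le(9/(\gamma\rho))^{r/2}\,\mathbb E\Psi_i^{-1/2}.$$

By (2), $\mathbb E\Psi_d^{-1/2}\le N^{4r}$. Markov's inequality gives $\Psi_d\ge N^{-14r}$ except with probability $N^{-3r}$.

The $r\times r$ matrix $Y_{t_0}[B]$ has norm at most $N$, and the product of its $r/2+1$ largest singular values is at least $\Psi_d$. On the event above, it follows that $\sigma_{r/4}(Y_{t_0}[B])\ge N^{-57}$.

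Let $\Lambda_0$ be the pseudoinverse of $Y_{t_0}[B]$ truncated at rank $r/4$. Set $F_0=Y_{t_0}\Lambda_0$, with columns indexed by $B$. Then $F_0[B]$ is an orthogonal projection of rank $r/4$. Both $\|\Lambda_0\|_F$ and the row norms of $F_0$ are at most $N^{58}$.

**Step II: a test concentrated on $B$.** Condition on $X_1,\dots,X_{t_0-1}$, assuming Step I succeeded. Starting from $E_0=I$, we construct diagonal matrices $E_i$ and matrices $F_i,\Lambda_i$ with

$$E_iF_i=Y_{t_0+i}\Lambda_i,\qquad\|\Lambda_i\|_F\le N^{58}. \tag{5}$$

At time $t=t_0+i$, put $\theta_j=\arctan x_{t,j}$ and $\Gamma(j,k)=\cos(\theta_j-\theta_k)$ for $j\le K$ and $k\in B$. Define

$$S_t=\operatorname{diag}(1/\cos\theta_j)_{j\le K},\qquad \Lambda'=\begin{bmatrix}\Lambda_i\operatorname{diag}(\cos\theta_k)_{k\in B}\\ \Lambda_i\operatorname{diag}(\sin\theta_k)_{k\in B}\end{bmatrix}.$$

Then $\|\Lambda'\|_F=\|\Lambda_i\|_F$. Since $\cos\theta_k+x_{t,j}\sin\theta_k=\Gamma(j,k)/\cos\theta_j$, we have $W_t\Lambda'=S_tE_i(\Gamma\circ F_i)$, where $\circ$ is the entrywise product.

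Let $P_i$ be the orthogonal projection of $\mathbb R^B$ onto the kernel of the row vector $m_t^\top W_t\Lambda'$. It has corank at most one and satisfies $Q_tW_t\Lambda'P_i=C_tW_t\Lambda'P_i$. Hence (5) persists with

$$F_{i+1}=(\Gamma\circ F_i)P_i,\qquad\Lambda_{i+1}=\Lambda'P_i,\qquad E_{i+1}=C_tS_tE_i.$$

The matrix $E_L$ does not depend on $B$, and its diagonal entries are at least $\gamma^L$.

*Rows in $B$.* On $B\times B$, entrywise multiplication by $\Gamma$ sends $M$ to $U^\top(M\oplus M)U$. Here $U$ stacks $\operatorname{diag}(\cos\theta_k)$ on $\operatorname{diag}(\sin\theta_k)$ and is an isometry. This map preserves the trace and does not increase the norm. So $\|F_i[B]\|\le1$ for all $i$, and each $P_i$ lowers the trace by at most one. Therefore

$$\operatorname{tr}F_L[B]\ge r/4-L\ge r/8.$$

The singular values of $F_L[B]$ are at most $1$ and sum to at least $r/8$. At least $q=r/16$ of them are thus at least $1/16$.

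*Rows outside $B$.* We have $1-\Gamma(j,k)^2\ge(x_{t,j}-x_{t,k})^2/4$ and

$$\|F_{i+1}(j,\cdot)\|^2\le\sum_{k\in B}\Gamma(j,k)^2F_i(j,k)^2.$$

Condition on $X_1,\dots,X_{t-1}$ and on $(x_{t,k})_{k\in B}$. The right-hand sides are then independent over $j\notin B$. By (4), each has mean at most $(1-\rho^2/48)\|F_i(j,\cdot)\|^2$. For any set $J$ of $q$ rows outside $B$, it follows that

$$\mathbb E\prod_{j\in J}\|F_L(j,\cdot)\|^2\le\big(e^{-\rho^2L/48}N^{116}\big)^q\le N^{-90q}.$$

Call $j\notin B$ *exceptional* if $\|F_L(j,\cdot)\|>N^{-4}$. By Markov's inequality and a union bound over $J$, there are $q$ or more exceptional rows with probability at most $K^qN^{-82q}\le N^{-3r}$.

Otherwise, the span of the top $q$ right singular vectors of $F_L[B]$ contains a unit vector $z$ orthogonal to all exceptional rows. Put $f=F_Lz$, $c=\Lambda_Lz$ and $\tilde Y=E_L^{-1}Y_{t_1}$. Then

$$f=\tilde Yc,\qquad\|c\|\le N^{58},\qquad\|f[B]\|\ge1/16,\qquad|f_j|\le N^{-4}\ \text{ for } j\notin B.$$

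**Step III: few small singular values.** Except with probability $2K^rN^{-3r}$, such a vector $f$ exists for every $B$. The matrix $\tilde Y$ is the same for all $B$. On this event, suppose that $\|v^\top\tilde Y\|\le N^{-61}\|v\|$ throughout some $r$-dimensional subspace $\mathcal U\subseteq\mathbb R^K$.

Choose $B$ to maximise the absolute $r\times r$ minor of a basis matrix of $\mathcal U$, as in the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). By Cramer's rule, every $y\in\mathbb R^B$ extends to a vector $v\in\mathcal U$ with $|v_j|\le\|y\|_1$ for all $j$. Take $y=f[B]/\|f[B]\|$, so that $\|v\|\le\sqrt{Kr}\le K$. Then

$$\tfrac1{16}-K^{3/2}N^{-4}\le v^\top f=v^\top\tilde Yc\le KN^{-3},$$

which is a contradiction. Multiplying by $E_L$, we conclude that

$$\text{fewer than } r \text{ of } \sigma_1(Y_{t_1}),\dots,\sigma_K(Y_{t_1}) \text{ are below } \gamma^LN^{-61}. \tag{6}$$

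**Step IV: the remaining directions.** Let $\Phi_t=Q_{T-1}\cdots Q_t$, with $\Phi_T=I$. Let $u_t=Q_{t-1}\cdots Q_1u$, whose entries are at least $\alpha\gamma^T$. The columns of $W$ include those of $H=\Phi_{t_1}Y_{t_1}$ and the $r$ vectors

$$g_t=\Phi_tX_tu_t,\qquad t_1\le t\le T.$$

Condition on $X_1,\dots,X_{t_1-1}$ satisfying (6), and set

$$\tau=\gamma^LN^{-61}(\gamma/2)^r/\sqrt K,\qquad \tau'=\alpha\gamma^T(\gamma/2)^r/K,\qquad\eta=\rho\tau'N^{-3}.$$

Let $\mathcal U$ be spanned by the left singular vectors of $H$ whose singular values are below $\tau$. By Lemma A.1(iii), $m=\dim\mathcal U<r$. If $m=0$, the proof is complete.

For a fixed unit vector $v$, the quantity $v^\top g_t$ is a linear form in the diagonal of $X_t$. One of its coefficients has absolute value at least $\tau'$, so $\Pr(|v^\top g_t|\le\eta)\le2N^{-3}$.

Project $m$ of the independent vectors $g_t$ onto $\mathcal U$. For each one, apply the last bound with a unit vector $v\in\mathcal U$ orthogonal to the others. Except with probability $2rN^{-3}$, every projection is at distance at least $\eta$ from the span of the rest. Their $m\times m$ matrix then has least singular value at least $\eta/\sqrt r$.

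Finally, decompose any unit vector as $v=v_{\mathcal U}+v_\perp$ and put $\omega=\|v^\top W\|$. The columns of $H$ give $\|v_\perp\|\le\omega/\tau$. The columns $g_t$ give

$$\|v_{\mathcal U}\|\le\frac{\sqrt r}{\eta}\Big(\omega+\sqrt{Kr}\,\|v_\perp\|\Big).$$

Together these imply $\omega\ge\eta\tau N^{-2}$, which is $(\gamma/2)^{O(T)}$ because $\log N\le T$. The total failure probability is at most $2N^{-2r}+2rN^{-3}\le N^{-2}$. ∎

## Appendix C: Proof of Theorem 4.1

**Step I: conditioning.** The paths depend only on the environment. They can be found by enumerating at most $|\mathcal S|\lambda^{-T}$ walks, since the $\lambda$-slip graph has out-degree at most $1/\lambda$.

Each path visits distinct states, so its matrices $X_s$ are independent. Case (i) of Theorem 3.3 applies to $V_s$, read from right to left. Case (ii) applies to $(R_sQ_s^{-1})^\top$.

By (A5) and a union bound, except with probability $N^{-2}$, the numbers $0,x_1(s),\dots,x_K(s)$ are pairwise at least $g=N^{-5}$ apart at every state. The total failure probability so far is at most $3|\mathcal S|N^{-2}\le\delta/2$.

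On the remaining event, one number $\kappa=(2/\gamma)^{O(T)}$ bounds $N^5$ and all matrix dimensions. It also bounds the norms of $R_s,V_s,Q_s$ and of their pseudoinverses.

**Step II: exact inputs.** The matrix $R_s$ has full column rank and $Q_{s'}V_{s'}$ has full row rank. Hence

$$J_a=R_sD_{sa}R_s^+,\qquad\Pi_k=R_s\mathbf e_k\mathbf e_k^\top R_s^+,$$

up to a labelling that depends on $s$, where $\mathbf e_k$ is the $k$th coordinate vector. Thus $\operatorname{tr}(\Pi_kJ_a)=\pi_k(a\mid s)$. The column $e=0$ of $H_s$ is $R_s\mathbf 1$, which $\Pi_k$ maps to $R_s\mathbf e_k$. The formulas for $V_s$, $\mu(s)$ and $Q_{s'}$ follow. Lemma A.1(ii) aligns the labels across every edge, and connectivity makes the labelling global. The formula for $\beta$ follows from the definition of $Q_s$.

**Step III: perturbed inputs.** Suppose every input entry has error at most $\eta\le\kappa^{-C}$, for a sufficiently large absolute constant $C$. Truncation at rank $K$ at most doubles a spectral-norm error. For matrices of equal rank, Wedin (1973) gives

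$$\|A^+-\hat A^+\|\le2\|A^+\|\,\|\hat A^+\|\,\|A-\hat A\|.$$

Each product or pseudoinverse therefore amplifies errors by at most $\kappa^{O(1)}$.

For the projectors, use the identity

$$(zI-J_1)^{-1}=R_s(zI-X_s)^{-1}R_s^++z^{-1}(I-R_sR_s^+).$$

This has norm at most $\kappa^{O(1)}$ outside the open discs of radius $g/3$ around $0,x_1(s),\dots,x_K(s)$. By a Neumann series, the empirical resolvent exists there and differs from it by at most $\kappa^{O(1)}\eta$.

Integrating around the disc at $x_k(s)$ gives a projector within $\kappa^{O(1)}\eta<1$ of $\Pi_k$, so it has rank one. That disc therefore contains exactly one empirical eigenvalue, which is real by conjugation symmetry. All other eigenvalues lie in the disc at $0$, so the estimator selects the correct $K$.

Each output uses a bounded number of these operations and at most one division by $\mu_j(s)\ge\alpha$. Its error is thus at most $\kappa^{O(1)}\eta$, and Lemma A.1(ii) keeps every matching correct. It suffices to take $\eta=\varepsilon\kappa^{-O(1)}$.

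**Step IV: sampling.** Each input entry specifies a slip path of at most $2T+1$ states and prescribes some of the actions along it. Estimate the entry by averaging the indicator of this event divided by $\nu(s_1)\prod_tP(s_{t+1}\mid s_t,a_t)$. By (1), the estimate is unbiased, and each term lies in $[0,\alpha^{-1}\lambda^{-2T}]$.

There are $O(|\mathcal S|^2|\mathcal A|4^T)$ entries. By Hoeffding's inequality, all have error at most $\eta$ with probability at least $1-\delta/2$, using

$$n=\lambda^{-4T}\kappa^{O(1)}\varepsilon^{-2}=N^{O(\rho^{-2}\log(2/(\lambda\gamma)))}\varepsilon^{-2}$$

episodes. The remaining computations are linear algebra in dimension at most $\kappa$ and bipartite matchings on $K$ labels. They take time $\operatorname{poly}(n)$. ∎
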